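# The Two-Thirds Threshold of the Weighted Auxiliary Problem Method for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the auxiliary problem method for monotone affine variational inequalities (J. Yao, *International Mathematical Forum*, 3, 2008, 1899-1905), we give the symmetric part $S$ and the skew-symmetric part $K$ of the matrix separate weights $\sigma\ge0$ and $\theta$. We prove that the method converges for every solvable problem and every regularization parameter $\gamma>0$ if and only if $\sigma\ge\frac12$ and $\theta\ge\frac23$. The convergence is then $R$-linear. For $\sigma=\theta$ the iteration is the $\theta$-method with the constraint imposed at the new iterate, so constraints raise the classical stability threshold from $\frac12$ to $\frac23$. For $\sigma=\theta$ and positive definite matrices, we also find the largest bound on $\|K\|/\gamma$ that guarantees convergence. It is $2$ for $\theta=\frac12$, and $\sqrt3/(2-3\theta)$ for $\frac35\le\theta<\frac23$.

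**Mathematics Subject Classification:** 90C33, 65K15, 65L20

**Keywords:** MAVI, auxiliary problem method, $\theta$-method, global convergence, $R$-linear convergence rate

## 1 Introduction

Let $M\in R^{n\times n}$ be positive semi-definite, not necessarily symmetric, and let $X=\{x\mid Ax\ge b,\ x\ge0\}$. The monotone affine variational inequality (MAVI) asks for $x^*\in X$ with

$$\langle Mx^*+q,\ x-x^*\rangle\ge0,\quad\forall x\in X. \tag{1.1}$$

Write $M=S+K$ with $S$ symmetric and $K$ skew-symmetric.

Ferris and Mangasarian [3] proposed to obtain $y^{k+1}$ by minimizing $(y-y^k)^\top(My+q)+\frac\gamma2\|y-y^k\|^2$ over $X$. Yao [13] studied this method under a co-coercivity assumption and a lower bound on $\gamma$. The optimality condition of the subproblem contains $M+M^\top$, whereas inequality (2.4) of [13], on which that analysis rests, contains $2M$. For nonsymmetric $M$ these define different iterations. Both belong to the family

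$$\langle D(y^{k+1}-y^k)+My^k+q,\ y-y^{k+1}\rangle\ge0\quad\forall y\in X,\qquad D=\gamma I+\sigma S+\theta K, \tag{1.2}$$

with $(\sigma,\theta)=(2,0)$ in [3] and $(\sigma,\theta)=(2,2)$ in (2.4) of [13]. The pair $(0,0)$ gives the projection method, and $(1,1)$ gives the proximal point method. This suggests a question: which weights make (1.2) converge for every solvable MAVI?

Iterations of this type are known as asymmetric projection or matrix splitting methods. Pang and Chan [9] and Dafermos [2] analyzed them under contraction conditions, and Luo and Tseng [7] proved linear convergence for symmetric $M$. Tseng [12] covered every MAVI by viewing the iteration as forward-backward splitting. His condition requires $M$ minus the skew part of $D$ to be co-coercive, which for $M=K\ne0$ forces $\theta=1$. When $\sigma=\theta$, (1.2) is also the $\theta$-method with step $1/\gamma$ for an evolution variational inequality; see [4] for such schemes. Without constraints, this method converges for all positive definite $M$ and all steps exactly when $\theta\ge\frac12$, by $A$-stability [1].

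In this paper we show that, for $\sigma\ge0$, the answer is

$$\sigma\ge\tfrac12\quad\text{and}\quad\theta\ge\tfrac23 .$$

In this region the convergence is $R$-linear for every $\gamma>0$. In particular, the iteration (2.4) of [13] needs none of the extra assumptions made there. Outside the region the method can cycle on a segment or a triangle. To our knowledge, the threshold $\frac23$ is new. For $\sigma=\theta$ and positive definite $M$, we then determine the exact restriction on $\|K\|/\gamma$ when $\theta=\frac12$ (the Crank-Nicolson scheme) and when $\frac35\le\theta<\frac23$. We do not determine it for $\frac12<\theta<\frac35$.

Section 3 uses the multipliers of Zames and Falb [14] and a continuation argument in the manner of Megretski and Rantzer [8]. Cycles built from roots of unity appear in [11] and [5], and Kharitenko and Scherer [6] showed that the multiplier test is exact after a lifting of the dimension. Our contribution in that section is the explicit multipliers and the cycles that match them.

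We use the following notation. The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|x\|_H^2=x^\top Hx$. The solution set of (1.1) is $X^*$. The normal cone $N_X(y)$ consists of all $v$ with $\langle v,x-y\rangle\le0$ for every $x\in X$. We identify $\mathbb C$ with $R^2$ in the examples.

## 2 Algorithm and Convergence

We first state the method.

**Algorithm 2.1**

Step 1. Choose $\gamma>0$, $\sigma\ge0$, $\theta\in R$ and $y^0\in X$. Let $k=0$.

Step 2. Find $y^{k+1}\in X$ satisfying (1.2).

Step 3. If $y^{k+1}=y^k$, stop. Otherwise increase $k$ by one and return to Step 2.

Since $x^\top Dx\ge\gamma\|x\|^2$, Step 2 is a strongly monotone variational inequality and has a unique solution. It is in general not a quadratic program when $\theta K\neq0$. If the algorithm stops, then $y^k\in X^*$, and we continue the sequence as a constant. For $k\ge1$, put

$$d^k=y^k-y^{k-1},\qquad v^k=-Dd^k-My^{k-1}-q,\qquad p_k=\langle v^k,d^k\rangle. \tag{2.1}$$

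Then (1.2) says that $v^k\in N_X(y^k)$. In particular, $p_k\ge0$.

**Assumption 2.1** The set $X^*$ is nonempty, $\sigma\ge\frac12$ and $\theta\ge\frac23$.

Under this assumption, set $H=\gamma I+(\sigma+\theta-1)S$ and $\delta=\gamma(\theta-\frac12)>0$. Note that $\|x\|_H^2\ge\gamma\|x\|^2$.

**Lemma 2.1** *Under Assumption 2.1, for all $a,a'\in R^n$,*

$$\langle D(a-a')+Ma',\ \theta a+(1-\theta)a'\rangle\ge\tfrac12\|a\|_H^2-\tfrac12\|a'\|_H^2+\delta\|a-a'\|^2 .$$

**Proof.** Let $c=\frac12(a+a')$, $e=a-a'$ and $u=\theta a+(1-\theta)a'=c+(\theta-\frac12)e$. Then

$$De+Ma'=\gamma e+S\big(c+(\sigma-\tfrac12)e\big)+Ku.$$

Since $\langle Ku,u\rangle=0$, the inner product with $u$ equals

$$\langle He,c\rangle+\delta\|e\|^2+\langle Sc,c\rangle+(\sigma-\tfrac12)(\theta-\tfrac12)\langle Se,e\rangle .$$

The first term is $\frac12\|a\|_H^2-\frac12\|a'\|_H^2$, and the last two are nonnegative. □

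As in [13], for $y^*\in X^*$ we use the function $\Psi(y)=\langle My^*+q,y-y^*\rangle$, which is nonnegative on $X$.

**Lemma 2.2** *Under Assumption 2.1, for $y^*\in X^*$ and $k\ge1$,*

$$\tfrac12\|y^k-y^*\|_H^2+\delta\|d^k\|^2\le\tfrac12\|y^{k-1}-y^*\|_H^2+(1-\theta)p_k-\theta\Psi(y^k)-(1-\theta)\Psi(y^{k-1}).$$

**Proof.** Apply Lemma 2.1 with $a=y^k-y^*$ and $a'=y^{k-1}-y^*$. By (2.1), $D(a-a')+Ma'=-v^k-(My^*+q)$. Also $\theta a+(1-\theta)a'=a-(1-\theta)d^k$, and $\langle v^k,a\rangle\ge0$. □

For $\theta<1$, the term $(1-\theta)p_k$ has the wrong sign. The next lemma controls it, and is where the number $\frac23$ enters.

**Lemma 2.3** *Let Assumption 2.1 hold with $\theta<1$, and put $E_k=\frac12\|d^k\|_H^2+(1-\theta)p_k$. Then $\{E_k\}$ is nonincreasing, and there is a constant $C>0$ such that*

$$p_k\le\tfrac\delta2\|d^k\|^2+C(E_k-E_{k+1}),\quad k\ge1. \tag{2.2}$$

**Proof.** Let $e=d^{k+1}-d^k$, $w=v^{k+1}-v^k$ and $p_k'=\langle v^{k+1},y^{k+1}-y^{k-1}\rangle\ge0$. By (2.1), $De+Md^k=-w$. Since $\langle v^k,d^{k+1}\rangle\le0$, we have

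$$\langle w,d^{k+1}\rangle\ge p_{k+1},\qquad\langle w,d^k\rangle=p_k'-p_{k+1}-p_k. \tag{2.3}$$

Lemma 2.1 with $a=d^{k+1}$ and $a'=d^k$ therefore gives

$$\tfrac12\|d^{k+1}\|_H^2-\tfrac12\|d^k\|_H^2+\delta\|e\|^2\le-\theta p_{k+1}-(1-\theta)(p_k'-p_{k+1}-p_k).$$

Equivalently,

$$E_k-E_{k+1}\ge\delta\|e\|^2+(3\theta-2)p_{k+1}+(1-\theta)p_k'. \tag{2.4}$$

All terms on the right are nonnegative, so $\{E_k\}$ is nonincreasing.

Subtracting the two relations in (2.3), we get

$$p_k-p_k'\le\langle w,e\rangle=-\langle De,e\rangle-\langle Md^k,e\rangle\le\frac\delta2\|d^k\|^2+\frac{\|M\|^2}{2\delta}\|e\|^2 .$$

Together with (2.4), this proves (2.2) with $C=\max\{1/(1-\theta),\ \|M\|^2/(2\delta^2)\}$. □

For the rate, we quote Robinson's theorem on polyhedral multifunctions [10], applied to the inverse of $y\mapsto My+q+N_X(y)$.

**Lemma 2.4** *Let $X$ be polyhedral and $X^*\ne\emptyset$. There are $\kappa,\varepsilon_0>0$ such that $\mathrm{dist}(y,X^*)\le\kappa\|r\|$ whenever $y\in X$, $r\in My+q+N_X(y)$ and $\|r\|\le\varepsilon_0$.*

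The last lemma of this section produces counterexamples.

**Lemma 2.5** *Let $\{y^k\}$ have period $N\ge2$, and define $v^k$ by (2.1) with $q=0$. Suppose that*

$$\langle v^k,y^k-y^j\rangle>0\quad\text{whenever } j\not\equiv k \pmod N. \tag{2.5}$$

*Then $\{y^k\}$ is a nonconstant orbit of Algorithm 2.1 on the polytope $X=\mathrm{conv}\{y^0,\dots,y^{N-1}\}$. This remains true when $M$ is replaced by $M+\varepsilon I$ for small $\varepsilon>0$.*

**Proof.** By (2.5), the $N$ points are distinct and $v^k\in N_X(y^k)$. These finitely many strict inequalities persist under a small change of $M$. □

A translation, with the corresponding change of $q$, moves this polytope into the nonnegative orthant. So the examples below have the form (1.1).

**Theorem 2.1** *Under Assumption 2.1, for every $\gamma>0$ and $y^0\in X$, the sequence $\{y^k\}$ converges to a solution of (1.1). If $\theta<1$, then also $\|y^{k+1}-y^k\|=o(k^{-1/2})$. Here $X$ may be any closed convex set.*

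**Proof.** For $y^*\in X^*$, define

$$\Delta_k(y^*)=\tfrac12\|y^k-y^*\|_H^2+\begin{cases}CE_{k+1},&\theta<1,\\ (\theta-1)\Psi(y^k),&\theta\ge1.\end{cases}$$

When $\theta\ge1$, we set $E_k=\|d^k\|^2$.

If $\theta<1$, Lemma 2.2 and (2.2) give

$$\Delta_{k-1}-\Delta_k\ge\delta\|d^k\|^2-(1-\theta)p_k+C(E_k-E_{k+1})\ge\tfrac\delta2\|d^k\|^2+\theta p_k .$$

If $\theta\ge1$, Lemma 2.2 gives

$$\Delta_{k-1}-\Delta_k\ge\delta\|d^k\|^2+(\theta-1)p_k+\Psi(y^k).$$

In both cases there is $\eta>0$, independent of $k$ and $y^*$, such that

$$\Delta_k(y^*)+\eta E_k\le\Delta_{k-1}(y^*). \tag{2.6}$$

Hence $\{y^k\}$ is bounded, $\sum E_k<\infty$ and $d^k\to0$. It follows that

$$r^k:=My^k+q+v^k=(M-D)d^k\to0. \tag{2.7}$$

Since $\langle My^k+q-r^k,y-y^k\rangle\ge0$ for all $y\in X$, every cluster point $\bar y$ belongs to $X^*$. The sequence $\Delta_k(\bar y)$ is nonincreasing and tends to zero along a subsequence. Thus $\Delta_k(\bar y)\to0$ and $y^k\to\bar y$.

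Finally, for $\theta<1$ the sequence $\{E_k\}$ is nonincreasing and summable, so $kE_k\to0$. □

**Theorem 2.2** *Under Assumption 2.1, if $X$ is polyhedral, then $\{y^k\}$ converges $R$-linearly.*

**Proof.** Let $\bar y^k$ be a point of $X^*$ nearest to $y^k$. By (2.7) and Lemma 2.4, $\|y^k-\bar y^k\|\le\kappa\|r^k\|$ for large $k$. By monotonicity and $v^k\in N_X(y^k)$,

$$\langle M\bar y^k+q,\ y^k-\bar y^k\rangle\le\langle r^k,\ y^k-\bar y^k\rangle\le\kappa\|r^k\|^2 .$$

Now $\|r^k\|^2$ is at most a constant times $E_k$, and $E_{k+1}\le E_k$ when $\theta<1$. Hence there is $c>0$ such that, for large $k$,

$$\Delta_k^*:=\inf_{y^*\in X^*}\Delta_k(y^*)\le\Delta_k(\bar y^k)\le cE_k .$$

Taking the infimum in (2.6) gives $\Delta_k^*+\eta E_k\le\Delta_{k-1}^*$. Therefore $(1+\eta/c)\Delta_k^*\le\Delta_{k-1}^*$ for large $k$. So $\Delta_k^*$, $E_k$ and $\|d^k\|$ decay geometrically, and so does $\|y^k-\bar y\|\le\sum_{j>k}\|d^j\|$. □

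**Theorem 2.3** *Let $\gamma>0$ and $\sigma\ge0$. If $\sigma<\frac12$ or $\theta<\frac23$, there is a MAVI with $n\le2$, $M$ positive definite and $X$ bounded, on which Algorithm 2.1 has a nonconstant periodic orbit.*

**Proof.** If $\sigma<\frac12$, take $n=1$, $M>2\gamma/(1-2\sigma)$ and $y^k=(-1)^k$. Then $v^k=((1-2\sigma)M-2\gamma)y^k$, so (2.5) holds.

If $\theta<\frac23$, let $M=K$ be multiplication by $-iL$ on $\mathbb C$, where $L>0$, and let $y^k=e^{2\pi ik/3}$. Then

$$v^k=\Big[\tfrac{\sqrt3}2\big((1-\theta)L-\sqrt3\gamma\big)+\tfrac i2\big((3\theta-1)L-\sqrt3\gamma\big)\Big]y^k .$$

Consequently,

$$\langle v^k,y^k-y^{k+1}\rangle=\tfrac{\sqrt3}2\big((2-3\theta)L-\sqrt3\gamma\big),\qquad\langle v^k,y^k-y^{k-1}\rangle=\tfrac{\sqrt3}2\big(L-2\sqrt3\gamma\big). \tag{2.8}$$

Both are positive for large $L$. Lemma 2.5 gives a cycle of period three for the positive definite matrix $K+\varepsilon I$. □

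**Remark** For $\theta\ne1$, no proof of Theorem 2.1 can rely on the maximal monotonicity of $N_X$ alone. Indeed, let $M=iL$ on $\mathbb C$ and $q=0$, and replace $N_X$ by the maximal monotone map $y\mapsto-i\theta Ly$. The iteration becomes $y^{k+1}=(1-i(1-\theta)L/\gamma)y^k$, which diverges for $L\neq0$ and $y^0\neq0$.

## 3 Convergence Below the Threshold

In this section $\sigma=\theta\in[\frac12,\frac23)$. We write $z=e^{i\omega}$ and $h(z)=\theta+(1-\theta)z$.

Call $\ell>0$ *admissible* for $\theta$ if there is a function

$$\mu(z)=\sum_{j\in\mathbb Z}\lambda_j(1-z^j),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j<\infty,$$

such that

$$\alpha(z)=\mathrm{Re}(\bar\mu h),\qquad\beta(z)=\mathrm{Re}\big(\bar\mu(1-z)\big)-\ell\,|\mathrm{Im}(\bar\mu h)|$$

are nonnegative on the unit circle, and $\alpha(z)+\beta(z)>0$ for $z\ne1$. Both functions are continuous and even in $\omega$.

**Lemma 3.1** *Suppose that $\ell$ is admissible for $\theta$, $M$ is positive definite and $\|K\|\le\ell\gamma$. Then $\{y^k\}$ converges $R$-linearly to the solution of (1.1), for every nonempty closed convex set $X$.*

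**Proof.** Let $y^*$ be the unique solution. Put $\varphi(x)=\langle My^*+q,x\rangle$ for $x\in X-y^*$, and $\varphi(x)=+\infty$ otherwise. Then $\varphi$ is closed and convex, and $\varphi\ge0=\varphi(0)$. For $t\in[0,1]$, let $M_t=S+tK$ and

$$T_t=(\gamma I+\theta M_t+\partial\varphi)^{-1}\big(\gamma I-(1-\theta)M_t\big).$$

Then $T_t0=0$ and $y^{k+1}-y^*=T_1(y^k-y^*)$. The operator being inverted is strongly monotone with modulus $\gamma$. Hence there is $c\ge1$ such that

$$\|T_tx-T_{t'}x'\|\le c\big(\|x-x'\|+|t-t'|\,\|x\|\big) \tag{3.1}$$

for all $x,x'\in R^n$ and $t,t'\in[0,1]$.

*A frequency inequality.* Let $G_t(z)=\gamma(1-z)I+h(z)M_t$, and let $s_0>0$ be the least eigenvalue of $S$. For a unit vector $\xi\in\mathbb C^n$, the number $\xi^*M_t\xi$ has real part at least $s_0$ and imaginary part at most $\ell\gamma$ in modulus. Therefore

$$\mathrm{Re}\big(\bar\mu\,\xi^*G_t\xi\big)\ge s_0\alpha+\gamma\beta .$$

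The right side is nonnegative, and is bounded away from zero outside any neighborhood of $z=1$. Also, $G_t$ is bounded, and $\mathrm{Re}(\xi^*G_t\xi)\ge s_0/2$ near $z=1$, uniformly in $t$ and $\xi$. So there are $\varepsilon,\varepsilon_1>0$ such that

$$\mathrm{Re}\big((\varepsilon+\bar\mu)\,\xi^*G_t\xi\big)\ge\varepsilon_1\|\xi\|^2 \tag{3.2}$$

for all $|z|=1$, $t\in[0,1]$ and $\xi\in\mathbb C^n$.

*A uniform bound.* Suppose that an orbit $x^k=T_t^kx$ is square summable. Put $u^k=x^k$ for $k\ge1$, and $u^k=0$ for $k\le0$. By the definition of $T_t$, there are $g^k\in\partial\varphi(u^k)$, with $g^k=0$ for $k\le0$, such that

$$\gamma(u^k-u^{k-1})+M_t\big(\theta u^k+(1-\theta)u^{k-1}\big)+g^k=\begin{cases}(\gamma I-(1-\theta)M_t)x,&k=1,\\0,&k\ne1.\end{cases} \tag{3.3}$$

Thus $\{g^k\}$ is square summable. Since $0\le\varphi(u^k)\le\langle g^k,u^k\rangle$, the sequence $\{\varphi(u^k)\}$ is summable. For every $j$,

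$$\sum_k\langle g^k,u^k-u^{k-j}\rangle\ge\sum_k\big(\varphi(u^k)-\varphi(u^{k-j})\big)=0 .$$

Hence $w^k=\varepsilon u^k+\sum_j\lambda_j(u^k-u^{k-j})$ satisfies $\sum_k\langle g^k,w^k\rangle\ge0$.

Take the inner product of (3.3) with $w^k$ and sum over $k$. Parseval's identity for the transform $\sum_ku^kz^k$, together with (3.2), gives

$$\varepsilon_1\sum_k\|u^k\|^2\le\big\langle(\gamma I-(1-\theta)M_t)x,\ w^1\big\rangle .$$

Since $\|w^1\|\le(\varepsilon+2\sum_j\lambda_j)(\sum_k\|u^k\|^2)^{1/2}$, we obtain

$$\sum_{k\ge1}\|T_t^kx\|^2\le C_1\|x\|^2, \tag{3.4}$$

where $C_1$ does not depend on $t$ or $x$.

*Continuation.* Call $t$ good if all orbits of $T_t$ are square summable. With $B=\gamma I+\theta S$ and $u=T_0x$, we have

$$\|u\|_B^2\le\langle(B-S)x,u\rangle\le\rho\|x\|_B\|u\|_B .$$

Here $\rho$ is the maximum of $|\gamma-(1-\theta)s|/(\gamma+\theta s)$ over the eigenvalues $s$ of $S$. Since $\theta\ge\frac12$ and $s>0$, we have $\rho<1$. So $t=0$ is good.

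Fix an integer $N\ge16C_1$. If $t$ is good, then by (3.4) each $x$ has some $k\in\{1,\dots,N\}$ with $\|T_t^kx\|\le\|x\|/4$. By (3.1), there is $t_0>0$, independent of $t$ and $x$, such that

$$\|T_{t'}^kx-T_t^kx\|\le\|x\|/4\quad\text{for } k\le N \text{ and } |t'-t|\le t_0 .$$

So from any point, the orbit of $T_{t'}$ halves its norm within $N$ steps, and grows by at most the factor $c^N$ in between. Thus $t'$ is good. After finitely many such steps, $t=1$ is good.

Finally, let $R_k=\sum_{j\ge k}\|y^j-y^*\|^2$. By (3.4), $R_{k+1}\le C_1(R_k-R_{k+1})$. Hence $R_k$ decays geometrically. □

**Lemma 3.2** *For $\frac35\le\theta<\frac23$, the number $\ell=\sqrt3/(2-3\theta)$ is admissible.*

**Proof.** Let $\tau=2-3\theta\in(0,\frac15]$, and take

$$\mu(z)=(6-9\tau)(1-z^{-1})+(3-9\tau)(1-z^2)+4\tau(1-z^3)+\tau(1-z^{-3}).$$

The four coefficients are positive. Expansion shows that $\mu=|1-z|^2\nu$, where

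$$\nu(z)=\tau z^{-2}+2\tau z^{-1}+6(1-\tau)+(3-\tau)z+4\tau z^2 .$$

Write $c=\cos\omega$. Using $3h=(2-\tau)+(1+\tau)z$, we compute

$$\mathrm{Re}\big(\bar\nu(1-z)\big)=(1-c)U,\qquad U=3-\tau(8+2c-4c^2)>0,$$

$$\mathrm{Im}(\bar\nu h)=\tfrac\tau3(1-c)V\sin\omega,\qquad V=4-4c-\tau(14+4c).$$

Thus $\beta\ge0$ follows from $\sqrt3\,U-|V\sin\omega|\ge0$. This expression is concave in $\tau$, so it suffices to check $\tau=0$ and $\tau=\frac15$. At these values,

$$3U^2-(1-c^2)V^2=\begin{cases}(1+2c)^2(4c^2-12c+11),&\tau=0,\\[2pt] \frac3{25}(1+2c)^2(52c^2-80c+37),&\tau=\frac15.\end{cases}$$

The last factor in each line has negative discriminant. Hence $\beta\ge0$.

It remains to show that $\alpha>0$ for $z\ne1$. The point $\zeta=(1-z)/h$ lies on the circle with diameter $[0,2/(2\theta-1)]$. So $\mathrm{Re}\,\zeta>0$ and $|\mathrm{Im}\,\zeta|\le5<\ell$. Put $P=\mathrm{Re}(\bar\mu(1-z))>0$. Since $\beta\ge0$, we have $|\mathrm{Im}(\bar\mu h)|\le P/\ell$. Therefore

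$$\alpha\,\mathrm{Re}\,\zeta=P+\mathrm{Im}(\bar\mu h)\,\mathrm{Im}\,\zeta\ge P(1-5/\ell)>0 .$$

This gives $\alpha>0$. □

**Lemma 3.3** *For $\theta=\frac12$, the number $\ell=2$ is admissible.*

**Proof.** Write $\sqrt{1-x}=1-\sum_{l\ge1}a_lx^l$ for $|x|\le1$, with the principal square root. Then $a_l>0$ and $\sum a_l=1$. Take

$$\mu(z)=\sum_{l\ \mathrm{odd}}a_l(1-z^{1-2l})+\sum_{l\ \mathrm{even}}a_l(1-z^{2l}).$$

Let $0\le\omega\le\pi$ and $z^{1/2}=e^{i\omega/2}$. Then

$$\bar\mu z^{1/2}=z^{1/2}-\sum_{l\ \mathrm{odd}}a_lz^{2l-1/2}-\sum_{l\ \mathrm{even}}a_lz^{1/2-2l}.$$

Conjugating the terms with odd $l$ preserves their real parts and reverses their imaginary parts. Hence

$$\mathrm{Re}(\bar\mu z^{1/2})=\mathrm{Re}\big(z^{1/2}\sqrt{1-z^{-2}}\big)=\sqrt{\sin\omega},$$

$$Q:=\mathrm{Im}(\bar\mu z^{1/2})=\mathrm{Im}\big(z^{1/2}\sqrt{1+z^{-2}}\big)=\sqrt{\max\{0,-2\cos\omega\}} .$$

Since $h=z^{1/2}\cos\frac\omega2$ and $1-z=-2iz^{1/2}\sin\frac\omega2$, we get

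$$\alpha=\sqrt{\sin\omega}\,\cos\tfrac\omega2,\qquad\beta=2Q\big(\sin\tfrac\omega2-\cos\tfrac\omega2\big).$$

Both are nonnegative, because $Q=0$ for $\omega\le\frac\pi2$. Moreover, $\alpha>0$ on $(0,\pi)$ and $\beta>0$ at $\omega=\pi$. □

**Theorem 3.1** *Let $\sigma=\theta$ and $\gamma>0$, where $\theta=\frac12$ or $\frac35\le\theta<\frac23$. Put*

$$\ell(\tfrac12)=2,\qquad\ell(\theta)=\frac{\sqrt3}{2-3\theta}\quad\text{for }\tfrac35\le\theta<\tfrac23 .$$

*(i) If $M$ is positive definite and $\|K\|\le\ell(\theta)\gamma$, then Algorithm 2.1 converges $R$-linearly to the solution of (1.1), for every $q$, every nonempty closed convex set $X$ and every $y^0\in X$.*

*(ii) For every $L>\ell(\theta)\gamma$, there is a MAVI with $n\le4$, $X$ bounded, $M$ positive definite and $\|K\|=L$, on which Algorithm 2.1 has a nonconstant periodic orbit.*

**Proof.** Part (i) follows from Lemmas 3.1-3.3.

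For (ii), first let $\frac35\le\theta<\frac23$. Since $\ell(\theta)\ge5\sqrt3$, both numbers in (2.8) are positive, and the triangle of Theorem 2.3 applies.

Now let $\theta=\frac12$ and $L>2\gamma$. For an integer $N\equiv2\pmod4$, put

$$\omega_\pm=\frac\pi2\pm\frac\pi N,\qquad c_\pm=L\cos\frac{\omega_\pm}2-2\gamma\sin\frac{\omega_\pm}2 .$$

Choose $N\ge6$ so large that $c_\pm>0$. Let $M=K$ be multiplication by $-iL$ on $\mathbb C^2$, and let

$$y^k=\big(c_+^{-1/2}e^{ik\omega_+},\ c_-^{-1/2}e^{ik\omega_-}\big).$$

This sequence has period $N$, because $N\omega_\pm=(N/2\pm1)\pi\in2\pi\mathbb Z$. By (2.1) with $q=0$, the components of $v^k$ are those of $y^k$ multiplied by $ic_\pm e^{-i\omega_\pm/2}$. Therefore

$$\langle v^k,y^{k+j}\rangle=\sum_\pm\sin\big((j+\tfrac12)\omega_\pm\big)=2\sin\frac{(2j+1)\pi}4\,\cos\frac{(2j+1)\pi}{2N}.$$

For $j=0$ this equals $\sqrt2\cos\frac\pi{2N}$, and for $j=-1$ it is negative. For $1\le j\le N-2$, its modulus is at most $\sqrt2\cos\frac{3\pi}{2N}$. So (2.5) holds, and Lemma 2.5 gives the required orbit for $M=K+\varepsilon I$. □

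**Remark** The inequalities in the last example are strict, so its cycle persists for $\theta$ slightly larger than $\frac12$. Taking $2\gamma<L<2\sqrt3\gamma$ shows that the formula $\sqrt3/(2-3\theta)$ cannot hold on all of $(\frac12,\frac23)$. The exact bound for $\frac12<\theta<\frac35$ remains open.

## References

[1] G. Dahlquist, *A special stability problem for linear multistep methods*, BIT, 3, 1963, 27-43.

[2] S. Dafermos, *An iterative scheme for variational inequalities*, Math. Programming, 26, 1983, 40-47.

[3] M.C. Ferris and O.L. Mangasarian, *Error bounds and strong upper semicontinuity for monotone affine variational inequalities*, Ann. Oper. Res., 47, 1993, 293-305.

[4] R. Glowinski, J.-L. Lions and R. Trémolières, Numerical Analysis of Variational Inequalities, North-Holland, Amsterdam, 1981.

[5] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

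[6] A. Kharitenko and C.W. Scherer, *On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities*, arXiv:2210.14992.

[7] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., 2, 1992, 43-54.

[8] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 42, 1997, 819-830.

[9] J.S. Pang and D. Chan, *Iterative methods for variational and complementarity problems*, Math. Programming, 24, 1982, 284-313.

[10] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Study, 14, 1981, 206-214.

[11] P. Seiler and J. Carrasco, *Construction of periodic counterexamples to the discrete-time Kalman conjecture*, IEEE Control Systems Letters, 5, 2021, 1291-1296.

[12] P. Tseng, *Further applications of a splitting algorithm to decomposition in variational inequalities and convex programming*, Math. Programming, 48, 1990, 249-263.

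[13] J. Yao, *The convergence analysis of the auxiliary problem method for monotone affine variational inequalities*, Int. Math. Forum, 3, 2008, 1899-1905.

[14] G. Zames and P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control, 6, 1968, 89-108.
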